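# A Second-Moment Proof that the Myopic Newsvendor Learns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer who records only sales sees demand up to the quantity stocked, so each order limits what can be learned for later ones. Can a Bayesian retailer who ignores this effect keep making the wrong decision forever? Besbes, Chaneton and Moallemi (2022) proved that the answer is no: myopic orders converge almost surely to the order that is optimal under the true demand distribution. Their proof combines martingale convergence in Banach spaces, a martingale strong law and the Glivenko–Cantelli theorem. We replace all three by one second-moment calculation. The new proof covers perishable and non-perishable inventory and removes their strong measurability assumption. We also give short proofs of a finite-time bound for general priors and of their logarithmic bound for Weibull demand.

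**Keywords:** newsvendor, censored demand, myopic policy, Bayesian learning, calibration.

## 1 Introduction

When a product sells out, its sales record says little about how many more units could have been sold. A retailer who underestimates demand may therefore stock too little and collect data that do little to correct the mistake. The *myopic* policy, which minimizes the expected cost of the current period only, takes no precaution against this. Does it nevertheless find the right order quantity?

Besbes, Chaneton and Moallemi (2022), henceforth BCM, show that it does. Their main theorem (Theorem 2, extended to non-perishable goods as Theorem 2NP) states that myopic orders converge almost surely to the order one would place knowing the demand distribution. They argue in four stages:

- Predictive distributions converge in total variation, by a convergence theorem for Banach space-valued martingales. This stage uses a strong measurability assumption.
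- Their quantiles, which are the myopic orders, therefore converge.
- A martingale strong law determines the long-run frequency of stockouts.
- The Glivenko–Cantelli theorem identifies the limiting order from that frequency.

We ask how much of this is needed.

**Main contributions.** We show that all four stages can be omitted.

1. We prove BCM's main theorem by counting the orders that lie beyond a fixed level. Given the retailer's information, the centered stockout indicators are orthogonal, so a sum of $n$ of them has size at most $\sqrt n$ in mean square. Given the true distribution, orders that are too large, or too small, make this sum drift linearly in $n$. Comparing the two sizes proves the theorem. The tools are conditioning, the Cauchy–Schwarz inequality and monotone convergence. No martingale convergence theorem or law of large numbers is used, even in scalar form, and the hypotheses are weaker than BCM's.

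2. As a complement, we treat finite horizons. The same orthogonality gives an $O(T^{-1/2})$ bound on the myopic optimality gap whenever the informed order has finite variance. This addresses a question in BCM's concluding section. We also give a short proof of their bound for Weibull demand (their Theorem 3) that avoids dynamic programming. The main proof uses neither result.

**Related literature.** The closest work is BCM, whose proof is the only one we know for general priors. They attribute the case of exponential demand with a gamma prior to Bensoussan et al. (2009). That the centered stockout indicators are martingale differences is BCM's observation (their equation (8)). They sum these differences over all periods. We sum over selected periods and correlate the result with an event determined by the unknown parameter, which makes it unnecessary to show first that beliefs or orders converge.

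Selecting periods on the basis of the past is an idea from forecast calibration. Dawid (1982) shows that a Bayesian is almost surely calibrated along subsequences so selected, and Dawid (1985) uses calibration to show that different forecasts agree asymptotically. Our argument is in that spirit: it compares the retailer with an observer who knows the parameter. Because distribution functions are monotone, a second moment suffices in place of the strong law behind Dawid's theorem.

Another stream of work uses binary feedback to design algorithms. Robbins and Monro (1951) locate quantiles from such feedback. Huh and Rusmevichientong (2009) exploit the fact that the stockout indicator gives a subgradient of the newsvendor cost, a fact we borrow in Section 4.1. Chen et al. (2025) and Mukherjee et al. (2026) bound the regret of Thompson sampling under censoring, whereas our bounds concern the myopic policy. Chuang and Kim (2023) show that its optimality gap can be large when parameter uncertainty is high. This is consistent with our general bound, which grows with that uncertainty.

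Section 2 sets out the model, Section 3 presents the convergence theorem, and Section 4 gives the finite-time bounds. Section 5 concludes. The appendices contain complete proofs and use no result of BCM. The proof of the main theorem is Appendix B.

## 2 Problem Formulation

A parameter $\theta$ is drawn from a prior on an arbitrary measurable space. Given $\theta$, the demands $D_1,D_2,\ldots\ge 0$ are independent with common distribution function $F(\cdot|\theta)$. We suppose that $\mathbb E[D_1]<\infty$. As in BCM, "almost surely" refers to the joint law $P$ of the parameter and the demands.

Fix a service level $r\in(0,1)$. Stocking $y$ units against demand $D$ costs
$$L(y,D):=(y-D)^+ +\frac{r}{1-r}(D-y)^+ .$$
In period $t$ the retailer orders $y_t$, observes the sales $D_t\wedge y_t$ and discards what is left. Let $\mathcal F_t$ be generated by the orders and sales of the first $t$ periods, with $\mathcal F_0$ trivial. Throughout, the orders are *myopic*: $y_t$ is an $\mathcal F_{t-1}$-measurable minimizer of $\mathbb E[L(y,D_t)|\mathcal F_{t-1}]$ over $y\ge0$. The *informed* order minimizes $\mathbb E[L(y,D_t)|\theta]$.

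The history before period $t$ is a function of $D_1,\ldots,D_{t-1}$. Hence
$$P(D_t\le x\mid\mathcal F_{t-1},\theta)=F(x|\theta),\qquad x\ge0. \tag{1}$$

**Assumption 1.** *For almost every $\theta$:*

1. *The demand distribution has no atoms.*
2. *The equation $F(y|\theta)=r$ has exactly one solution, denoted $q=q(\theta)$.*

BCM assume that demand has a density and a strictly increasing distribution function, which implies Assumption 1. We maintain Assumption 1 throughout. The classical critical fractile rule then takes the following form.

**Proposition 1.** *Almost surely, $q$ is the unique informed order. Myopic orders exist, and any choice of them satisfies $P(D_t<y_t|\mathcal F_{t-1})=r$ almost surely.*

## 3 Asymptotic Analysis

We first bound how often the orders fall on the wrong side of a fixed level, and then deduce convergence.

### 3.1 Counting Misplaced Orders

Define
$$\xi_t:=\mathbb I_{\{D_t<y_t\}}-r .$$
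Then $|\xi_t|\le1$. Moreover, $\xi_t$ is $\mathcal F_t$-measurable, since $D_t<y_t$ exactly when sales are below $y_t$. Proposition 1 gives its conditional mean for the retailer:
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0. \tag{2}$$
Equation (1) and the absence of atoms give its conditional mean for an observer who also knows $\theta$:
$$\mathbb E[\xi_t\mid\mathcal F_{t-1},\theta]=F(y_t|\theta)-r. \tag{3}$$

For $x\ge0$, let $N_{\ge x}$ and $N_{\le x}$ be the numbers of periods, possibly infinite, in which $y_t\ge x$ and $y_t\le x$, respectively.

**Lemma 1.** *For every $x\ge0$ and every integer $n\ge1$,*
$$\mathbb E\big[(F(x|\theta)-r)^+\,(N_{\ge x}\wedge n)\big]\le\sqrt n,
\qquad
\mathbb E\big[(r-F(x|\theta))^+\,(N_{\le x}\wedge n)\big]\le\sqrt n .$$

To obtain the first inequality, one adds up $\xi_t$ over the first $n$ periods with $y_t\ge x$. By (2), the sum has second moment at most $n$. By (3), each selected period contributes a drift of at least $F(x|\theta)-r$.

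### 3.2 Asymptotic Order Quantity

The main theorem follows.

**Theorem 1.** *Almost surely, $y_t\to q(\theta)$ as $t\to\infty$.*

Indeed, suppose that with positive probability a fixed level $x$ exceeded $q$ and was reached by infinitely many orders. The first expectation in Lemma 1 would then grow linearly in $n$, which is impossible. Levels below $q$ are handled by the second inequality.

Theorem 1 contains BCM's Theorem 2, and shows that their strong measurability condition (their Assumption 2) can be dropped.

### 3.3 Non-Perishable Case

Suppose now that unsold units are kept. Starting from a known inventory $I_1\ge0$, the retailer chooses an order-up-to level $y_t$ and holds $z_t:=\max(I_t,y_t)$ units. Sales are $D_t\wedge z_t$, and $I_{t+1}=(z_t-D_t)^+$. The filtration records the initial inventory, the chosen levels and these sales. Following BCM, the myopic level $y_t$ is defined by the same minimization as in Section 2.

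**Theorem 1NP.** *With non-perishable inventory, $y_t\to q(\theta)$ almost surely.*

This contains BCM's Theorem 2NP. The only additional point is that extra stock never conceals whether $D_t<y_t$.

## 4 Finite-Time Upper Bounds

We return to perishable inventory. Let $V_T^m$ be the expected cost of the myopic policy over $T$ periods. Let $V_T^*$ and $V_T^o$ be the optimal expected costs with censored and with fully observed demand, and put $c:=\mathbb E[L(q,D_1)]$. Since demand has no atoms, $c>0$. More information cannot raise the optimal cost, so
$$Tc\le V_T^o\le V_T^*\le V_T^m .$$

### 4.1 General Priors

Lemma 1 correlates the variables $\xi_t$ with the event $\{q<x\}$. Correlating them with $q$ itself bounds the cost.

**Theorem 2.** *If $\mathbb E[q^2]<\infty$, then for every $T\ge1$,*
$$V_T^m-Tc\le\sqrt{\frac{r}{1-r}\operatorname{Var}(q)\,T}.$$
*Consequently, the myopic optimality gap satisfies*
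$$\frac{V_T^m-V_T^*}{V_T^*}\le\frac1c\sqrt{\frac{r\operatorname{Var}(q)}{(1-r)\,T}}.$$

### 4.2 Gamma-Weibull Demand

For a conjugate family, BCM obtain a logarithmic bound. Write $\mathrm{Gamma}(a,S)$ for the law with density proportional to $\theta^{a-1}e^{-S\theta}$ on $\theta>0$.

**Theorem 3** (BCM, Theorem 3)**.** *Let $F(z|\theta)=1-e^{-\theta z^\ell}$ and $\theta\sim\mathrm{Gamma}(a,S)$, where $a,S,\ell>0$ and $a\ell>1$. Put $\lambda:=(1-r)^{1-1/(a\ell)}$. For every $T\ge1$,*
$$V_T^m-V_T^o\le\big[S\,Q(a,r,\ell)\big]^{1/\ell}\,\frac{\lambda-\lambda^{T+1}}{1-\lambda}\left[\log\Big(1+\frac{T}{a-1/\ell}\Big)+\frac1{a-1/\ell}\right],$$
*where $Q$ depends only on $(a,r,\ell)$ and is $O(1/a)$ as $a\to\infty$ for fixed $r$ and $\ell$.*

We keep BCM's plan of bounding the gap by a geometric sum times a harmonic sum, but replace their value-function recursions by a change of prior. After this change, the excess cost of a period depends only on the number of uncensored observations so far. The geometric sum is then a bound on the expected delay before the next such observation.

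## 5 Concluding Remarks

A myopic retailer chooses each order so that the predicted probability of a stockout is $1-r$, and then sees whether the stockout occurred. Orders that repeatedly miss the informed quantity by a fixed margin would bias these outcomes by more than their second moment allows. This is enough for almost sure convergence, whatever the retailer does or does not learn about the rest of the demand distribution. It would be interesting to find general conditions under which the square-root bound of Theorem 2 improves to the logarithmic order of Theorem 3.

## A Proofs for Section 2

**Proof of Proposition 1.** The argument is standard. If $D\ge0$ has finite mean, no atoms and distribution function $G$, then Fubini's theorem gives
$$(1-r)\,\mathbb E[L(y,D)-L(0,D)]=\int_0^y\big(G(u)-r\big)\,du .$$
The integrand is continuous and nondecreasing, starts at $-r$ and tends to $1-r$. The minimizers are therefore exactly the solutions of $G(y)=r$, and there is a smallest one. Taking $G=F(\cdot|\theta)$ proves the first claim.

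Next let $G$ be the conditional distribution function of $D_t$ given $\mathcal F_{t-1}$. Its mean is almost surely finite. It also has no atoms almost surely: any atom is a quantile of $G$ at a rational level, each such quantile $Y$ is $\mathcal F_{t-1}$-measurable, and so $P(D_t=Y)=0$ by (1) and Assumption 1. Thus the smallest solution of $G(y)=r$ is a measurable minimizer, and every measurable minimizer satisfies $P(D_t<y_t|\mathcal F_{t-1})=G(y_t)=r$. □

## B Proofs for Section 3

**Proof of Lemma 1.** Let $H_t=1$ if $t$ is one of the first $n$ periods with $y_t\ge x$, and $H_t=0$ otherwise. Then $H_t$ is $\mathcal F_{t-1}$-measurable and $\sum_{t\ge1}H_t=N_{\ge x}\wedge n$. Fix $T$ and put $W:=\sum_{t=1}^T H_t\xi_t$.

For $s<t$, the product $H_s\xi_sH_t$ is $\mathcal F_{t-1}$-measurable. By (2), the cross terms in $W^2$ therefore have mean zero, and
$$\mathbb E[W^2]=\mathbb E\Big[\sum_{t=1}^T H_t\xi_t^2\Big]\le n .$$
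Let $A:=\{F(x|\theta)>r\}$, an event determined by $\theta$. Then
$$\sqrt n\;\ge\;\mathbb E[\mathbb I_AW]
\;=\;\mathbb E\Big[\mathbb I_A\sum_{t=1}^T H_t\big(F(y_t|\theta)-r\big)\Big]
\;\ge\;\mathbb E\Big[(F(x|\theta)-r)^+\sum_{t=1}^T H_t\Big].$$
The first step is the Cauchy–Schwarz inequality, the second is (3), and the third holds because $y_t\ge x$ whenever $H_t=1$. Letting $T\to\infty$ proves the first inequality by monotone convergence.

For the second, select the periods with $y_t\le x$, take $A:=\{F(x|\theta)<r\}$ and replace $W$ by $-W$. □

**Proof of Theorem 1.** Dividing the first inequality of Lemma 1 by $n$ gives
$$\mathbb E\big[(F(x|\theta)-r)^+\,\mathbb I_{\{N_{\ge x}=\infty\}}\big]\le n^{-1/2}$$
for every $n$, so this expectation is zero. By Assumption 1, $F(x|\theta)>r$ whenever $x>q$. Hence $N_{\ge x}<\infty$ almost surely on $\{x>q\}$. Likewise, $N_{\le x}<\infty$ almost surely on $\{x<q\}$.

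Outside one null set, these statements hold for all rational $x\ge0$. There we have $\limsup_t y_t\le q\le\liminf_t y_t$. □

**Proof of Theorem 1NP.** The history is still determined by past demands and the given initial inventory, so (1) and Proposition 1 remain valid. Since $z_t\ge y_t$,
$$\{D_t<y_t\}=\{D_t\wedge z_t<y_t\}\in\mathcal F_t .$$
Thus $\xi_t$ is $\mathcal F_t$-measurable and satisfies (2) and (3), and the two preceding proofs apply unchanged. □

## C Proofs for Section 4

**Proof of Theorem 2.** The convex function $L(\cdot,D_t)$ has subgradient $\xi_t/(1-r)$ at $y_t$. Hence
$$(1-r)\big[L(y_t,D_t)-L(q,D_t)\big]\le(y_t-q)\,\xi_t .$$
The order $y_t$ is integrable, because Proposition 1 gives
$$(1-r)y_t=\mathbb E[y_t\mathbb I_{\{D_t\ge y_t\}}|\mathcal F_{t-1}]\le\mathbb E[D_t|\mathcal F_{t-1}].$$
By (2), $\mathbb E[y_t\xi_t]=0$, and the $\xi_t$ are orthogonal with mean zero and variance $r(1-r)$. Summing over $t$ and applying the Cauchy–Schwarz inequality,
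$$(1-r)(V_T^m-Tc)\le-\mathbb E\Big[(q-\mathbb E q)\sum_{t=1}^T\xi_t\Big]\le\sqrt{\operatorname{Var}(q)\,T\,r(1-r)} .$$
This is the first claim. The second follows from $V_T^*\ge Tc$. □

**Proof of Theorem 3.** Put $p:=1/\ell$ and $b:=a-p>0$. The scaling idea used below appears in Azoury (1985) and Lariviere and Porteus (1999), and the conjugacy in Braden and Freimer (1991).

*Step 1: rescaling.* Let $X$ have distribution function $F(\cdot|1)$ and let $q_1:=q(1)$. Define
$$\varphi(g):=\mathbb E\big[L(q_1g^p,X)-L(q_1,X)\big]\ge0,\qquad g\ge0 .$$
Given $\theta$, demand is distributed as $\theta^{-p}X$ and $q=\theta^{-p}q_1$. Since $L$ is homogeneous, ordering $q_1u^p$ costs $\theta^{-p}\varphi(u\theta)$ more in expectation than ordering $q$. For $\beta>0$, set
$$\rho(\beta):=\inf_{u\ge0}\mathbb E[\varphi(uG_\beta)],\qquad G_\beta\sim\mathrm{Gamma}(\beta,\beta).$$
Changing the rate of $G_\beta$ only rescales $u$, and so leaves the infimum unchanged.

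We claim that $\rho(\beta)\le\kappa/\beta$ for a constant $\kappa=\kappa(r,\ell)$. Fix an integer $j\ge\max(2,p)$ and let $\psi(g):=g^j-1-j(g-1)$. This function is positive on $[0,\infty)\setminus\{1\}$ and has a zero of order exactly two at $1$. The function $\varphi$ is continuous, is $O(g^p)$ at infinity, and is smooth near its minimum $\varphi(1)=0$. Hence $\varphi\le\kappa_0\psi$ for some $\kappa_0=\kappa_0(r,\ell)$. For $\beta\ge1$, the choice $u=1$ gives
$$\rho(\beta)\le\kappa_0\,\mathbb E[\psi(G_\beta)]=\kappa_0\Big[\prod_{i=1}^{j-1}\Big(1+\frac i\beta\Big)-1\Big]\le\frac{\kappa_0\,j!}{\beta}.$$
For $\beta<1$, the choice $u=0$ gives $\rho(\beta)\le\kappa_0(j-1)\le\kappa_0\,j!/\beta$. The claim holds with $\kappa:=\kappa_0\,j!$.

*Step 2: changing the prior.* Let $m:=\mathbb E[\theta^{-p}]=S^p\,\Gamma(b)/\Gamma(a)$ and define $d\widetilde P:=m^{-1}\theta^{-p}\,dP$. This changes the prior to $\mathrm{Gamma}(b,S)$. It changes neither the law of demand given $\theta$ nor the rule that maps histories to orders.

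Put
$$K_t:=\sum_{s\le t}\mathbb I_{\{D_s<y_s\}},\qquad S_t:=S+\sum_{s\le t}(D_s\wedge y_s)^\ell .$$
The likelihood of the first $t$ observations is proportional to $\theta^{K_t}e^{-\theta(S_t-S)}$. So the posterior is $\mathrm{Gamma}(a+K_t,S_t)$ under $P$ and $\mathrm{Gamma}(b+K_t,S_t)$ under $\widetilde P$.

The myopic order in period $t+1$ is $q_1u^p$, where $u\ge0$ minimizes
$$\mathbb E[\theta^{-p}\varphi(u\theta)|\mathcal F_t]=\mathbb E[\theta^{-p}|\mathcal F_t]\;\widetilde{\mathbb E}[\varphi(u\theta)|\mathcal F_t].$$
The minimum is $\mathbb E[\theta^{-p}|\mathcal F_t]\,\rho(b+K_t)$, so the expected cost of that period is $c+m\,\widetilde{\mathbb E}[\rho(b+K_t)]$.

With fully observed demand, orders do not affect information. The myopic policy is then optimal, and the same calculation holds with $t$ in place of $K_t$. Writing $J_k:=\#\{0\le t<T:K_t=k\}$, we obtain
$$V_T^m-V_T^o=m\sum_{k=0}^{T-1}\big(\widetilde{\mathbb E}[J_k]-1\big)\,\rho(b+k). \tag{C.1}$$

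*Step 3: bounding the delays.* Let $w:=S_t/(S_t+y_{t+1}^\ell)$. Integrating $e^{-\theta y_{t+1}^\ell}$ against the two posteriors shows that, given $\mathcal F_t$, period $t+1$ is censored with probability $w^{a+K_t}$ under $P$ and $w^{b+K_t}$ under $\widetilde P$. The former equals $1-r$ by Proposition 1, so the latter equals
$$(1-r)^{(b+K_t)/(a+K_t)}\le(1-r)^{b/a}=\lambda .$$
The event $\{J_k>i\}$ requires that $K_t$ reach $k$ and that the next $i$ periods all be censored. Thus $\widetilde P(J_k>i)\le\lambda^i$. Since $J_k\le T$,
$$\widetilde{\mathbb E}[J_k]-1\le\sum_{i=1}^{T-1}\lambda^i\le\frac{\lambda-\lambda^{T+1}}{1-\lambda}.$$

Substituting this bound and $0\le\rho(\beta)\le\kappa/\beta$ into (C.1) gives
$$V_T^m-V_T^o\le m\kappa\,\frac{\lambda-\lambda^{T+1}}{1-\lambda}\sum_{k=0}^{T-1}\frac1{b+k}
\le m\kappa\,\frac{\lambda-\lambda^{T+1}}{1-\lambda}\Big[\frac1b+\log\Big(1+\frac Tb\Big)\Big].$$
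This is the stated inequality with $Q(a,r,\ell):=\big[\kappa\,\Gamma(a-p)/\Gamma(a)\big]^\ell$. By Stirling's formula, $Q\sim\kappa^\ell/a$ as $a\to\infty$. □
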